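# A Characterization of the Sets of Discount Factors at which the Turnpike Property Holds in the Aggregative Model of Intertemporal Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines how the turnpike property can depend on the discount factor in a fixed aggregative reduced-form model, under the concavity, smoothness and end-point assumptions of Mitra (2002). A subset of $(0,1)$ is the set of discount factors at which some such model has the turnpike property if and only if it is a countable intersection of open sets. In particular, there is a strictly concave utility function, infinitely differentiable in the interior, for which the property holds exactly when the discount factor is irrational. For regular models with the Weitzman-Samuelson technology, we find all the restrictions linking this set to the local stability test of Benhabib and Nishimura. Among regular models whose utility is a polynomial of degree at most $d$ in the square roots of the two consumption levels, the largest possible number of separate windows of cyclical behavior is of exact order $d^2$.

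*Journal of Economic Literature* Classification Numbers: C61, D90, O41.

*Key Words:* turnpike property, discount factor, period-two cycles, bifurcation diagram.

## 1 Introduction

This paper identifies all the sets of discount factors on which the turnpike property (global asymptotic stability of an interior stationary optimal stock) can hold in an aggregative model whose technology and utility function are kept fixed.

Let $X=[0,1]$ and $Y=(0,1)$. A *model* is a pair $(\Omega,u)$, consisting of a transition possibility set $\Omega\subset X^2$ and a concave utility function $u$ on $\Omega$. For each discount factor $\delta\in Y$, it gives rise to the problem:

$$
\left.\begin{array}{ll}
\text{Maximize} & \sum_{t=0}^\infty \delta^t u(x(t),x(t+1))\\
\text{subject to} & (x(t),x(t+1))\in\Omega \text{ for } t\ge 0,\quad x(0)=x
\end{array}\right\}\tag{1.1}
$$

The *turnpike set* of the model, denoted by $T$, is the set of those $\delta\in Y$ for which all optimal paths from positive initial stocks converge to a common limit in $Y$.

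Mitra (2002), using a theorem of Coppel (1955), showed that membership in $T$ is decided by a uniqueness condition in a two-period problem. In the Cobb-Douglas version of Weitzman's example (Samuelson, 1973) that he examines, the condition locates a single bifurcation point, with cycles below it and the turnpike property above it. Mitra and Nishimura (2001) recognized that stability might return as the discount factor is lowered further, and imposed a "unique switching" condition to prevent this. We ask how much of the single-threshold picture follows from the standard assumptions alone.

The known indeterminacy theorems do not settle the question. Boldrin and Montrucchio (1986) and Mitra and Sorger (1999) rationalize a given policy function at *one* sufficiently small discount factor. Mitra's example of a stable cycle coexisting with a stable stationary stock is of this kind, with $\delta=0.0008$. Sorger (2018) and Venditti (2019) obtain period-two cycles at discount factors arbitrarily close to one, and Khan and Mitra (2012) trace the bifurcations of the policy function in a particular two-sector model. Our problem requires that a single utility function produce prescribed behavior at *all* discount factors at once.

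We obtain three results. All our examples are *regular*: they have $\Omega=X^2$, a smooth utility function with a negative cross partial, and a Hessian that is negative definite except possibly at the golden rule. Such a model has one interior stationary optimal stock for each $\delta$.

First, within a fixed band around a fixed curve of stationary optimal stocks, the bifurcation diagram can be prescribed freely. The direction in which the stock moves over two periods can be given the sign of an arbitrary continuous function of the discount factor and the stock, provided this function is positive outside the band (Theorem 1).

Second, under Mitra's assumptions, turnpike sets are exactly the $G_\delta$ subsets of $Y$, that is, the countable intersections of open sets. For regular models whose Hessian is negative definite at the golden rule too, the only further restriction is the classical one (Scheinkman, 1976) that $T$ contains all discount factors close to one. For regular models we also characterize $T$ jointly with the outcome of the local test of Benhabib and Nishimura (1985) (Theorem 2). These results are in the spirit of Mas-Colell's (1977) description of the equilibrium price sets of exchange economies.

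Third, repeated switching also occurs with algebraic utility functions. Among regular models in which $u(x,z)$ is a polynomial of degree at most $d$ in $\sqrt{x}$ and $\sqrt{1-z}$, the maximal number of connected components of $Y\setminus T$ is of order $d^2$ (Theorem 3).

The main construction starts from an explicit utility function that has a continuum of period-two cycles at every discount factor. Weitzman's function $\sqrt{x(1-z)}$ has this feature, but its Hessian is singular everywhere, so small perturbations can destroy its concavity. Ours has a negative definite Hessian off a single line. Each of its cycles belongs to exactly one discount factor. Once that discount factor is substituted into the Ramsey-Euler equations, the residuals for all discount factors are given by one *linear* operator acting on $u$, and we can solve for a perturbation with prescribed residuals.

Sections 2 and 3 contain preliminaries, and Section 4 derives the necessary conditions. Sections 5 and 6 carry out the construction, which leads to the characterization in Section 7. Section 8 treats algebraic utility functions.

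## 2 Preliminaries

### 2.1 The Model

Write $a(x)=\max\{z:(x,z)\in\Omega\}$ and $\Lambda=\{(x,z)\in\Omega: x>0,\ z<a(x)\}$. Every model is required to satisfy the following conditions. They regroup the assumptions under which Mitra (2002) proves his Theorem 1.

**(A.1)** $\Omega$ is compact and convex, it contains the diagonal of $X^2$, and $a(x)>x$ on $Y$. If $(x,z)\in\Omega$, $x\le x'\le1$ and $0\le z'\le z$, then $(x',z')\in\Omega$ and $u(x',z')\ge u(x,z)$. The inequality is strict when the points differ and $u(x,z)>\min u$.

**(A.2)** $u$ is continuous and concave, and the concavity inequality between $(x,z)$ and $(x,z')$ is strict whenever $u(x,z)\neq u(x,z')$. On $\Lambda$, $u$ is $C^2$, with $u_1>0$, $u_2<0$ and $u_{11}<0$.

**(A.3)** Let $\pi(x)=-u_2(x,x)/u_1(x,x)$. As $x\to0$, we have $\pi(x)\to0$ and $u_1(x,x)\to\infty$. As $x\to1$, $\pi(x)$ has a limit in $(1,\infty]$.

**(A.4)** Let $x^0,z^0\in Y$. Then $-u_2(x^0,z)\to\infty$ as $z\uparrow a(x^0)$. If $(0,z^0)\in\Omega$, then $u_1(x,z^0)\to\infty$ as $x\downarrow0$. If $a(x^0)<1$, then $u_1(x,a(x^0))\to\infty$ as $x\downarrow x^0$. If $(0,1)\in\Omega$, then $u_1(y,1-y)\to\infty$ as $y\downarrow0$.

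Problem (1.1) then has a unique solution, generated by a continuous policy function $h_\delta:X\to X$. We write $h_\delta^2=h_\delta\circ h_\delta$. For any function $\phi$ of two variables, we put $\phi^*(x,z)=\phi(z,x)$, and call $\phi$ *symmetric* if $\phi^*=\phi$. "Smooth" means $C^\infty$.

### 2.2 The Two-Period Characterization

On the open set $O=\{(x,z)\in Y^2:z<a(x),\ x<a(z)\}$, consider the system:

$$u_2(x,z)+\delta u_1(z,x)=0,\qquad u_2(z,x)+\delta u_1(x,z)=0\tag{2.1}$$

We use the results of Mitra (2002, Lemma 1, Section 5 and Theorem 1) in the following form.

**Proposition 1** *Let $(\Omega,u)$ be a model, and $\delta\in Y$.*

*(i) A pair $(x,z)\ne(0,0)$ satisfies $h_\delta(x)=z$ and $h_\delta(z)=x$ if and only if it is a solution of (2.1) in $O$. There is at least one solution with $x=z$.*

*(ii) $\delta\in T$ if and only if (2.1) has exactly one solution in $O$.*

### 2.3 Regular Models

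Suppose that $\Omega=X^2$, and that $u$ is smooth with $u_{12}<0$ on $\Lambda=(0,1]\times[0,1)$. This is the Weitzman-Samuelson economy, in which $x$ units of wine and $b=1-z$ units of bread are consumed, and the two goods are complements. Here $\pi'>0$, so $k(\delta)=\pi^{-1}(\delta)$ is well defined and continuous for $\delta\in(0,1]$. For $\delta\in Y$ it is the unique stationary optimal stock in $Y$, and $k(1)$ is the golden rule.

We call such a model *regular* if its Hessian is negative definite on $\Lambda$, except possibly at $(k(1),k(1))$. It is *strongly regular* if there is no exception.

In a regular model, $h_\delta(x)$ is continuous in $(\delta,x)$ by the maximum theorem, and non-increasing in $x$ because $u$ is submodular (Topkis, 1978). Thus every period-two cycle $\{x,z\}$ can be labeled so that $x<k(\delta)<z$. By Proposition 1:

$$\delta\in T\iff h_\delta^2(x)\ne x\ \text{ for all } x\in(0,k(\delta))\tag{2.2}$$

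Since $h_\delta^2$ is non-decreasing, we also have:

$$h_\delta^2(x)<x\ \text{ for some } x\in(0,k(\delta))\ \Longrightarrow\ \delta\notin T\tag{2.3}$$

With derivatives evaluated at $(k(\delta),k(\delta))$, define:

$$\Gamma(\delta)=(1+\delta)u_{12}-u_{22}-\delta u_{11}\tag{2.4}$$

Let $S=\{\delta\in Y:\Gamma(\delta)>0\}$ and $B=\{\delta\in Y:\Gamma(\delta)<0\}$. On $S$ the stationary stock is a saddle point of the Ramsey-Euler equation. On $B$ the Benhabib-Nishimura sufficient condition for cycles holds.

## 3 The Direction of Motion over Two Periods

In a regular model, the left-hand sides of (2.1) are informative even when they do not vanish. The proof combines concavity with the lattice argument of Topkis (1978).

**Lemma 1** *Consider a regular model, and let $\delta,x,z\in Y$. Suppose that*
$$R=u_2(x,z)+\delta u_1(z,x)\quad\text{and}\quad R'=u_2(z,x)+\delta u_1(x,z)$$
*are not both zero. If $R\le0\le R'$, then $h_\delta^2(x)>x$. If $R'\le0\le R$, then $h_\delta^2(x)<x$.*

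**Proof.** Assume $R\le0\le R'$. Let $J$ be the objective in (1.1), $y$ the optimal path from $x$, and $\bar y=(x,z,x,z,\dots)$. Let $y^+$ take the larger of $y(t)$ and $\bar y(t)$ at even dates, and the smaller at odd dates. Let $y^-$ make the opposite choices. Submodularity, which extends to $X^2$ by continuity, gives:
$$J(y^+)+J(y^-)\ge J(y)+J(\bar y)$$
Concavity gives:
$$J(y^-)-J(\bar y)\le\sum_{t\text{ odd}}\delta^{t-1}R\,[y^-(t)-z]+\sum_{t\ge2\text{ even}}\delta^{t-1}R'\,[y^-(t)-x]\le0$$
Hence $y^+$ is optimal, so $y^+=y$. This shows that $h_\delta(x)\le z$ and $h_\delta^2(x)\ge x$.

If $h_\delta^2(x)=x$, then $(x,h_\delta(x))$ solves (2.1). The strictly decreasing function $w\mapsto u_2(w,x)+\delta u_1(x,w)$ then vanishes at $h_\delta(x)\le z$, and equals $R'\ge0$ at $z$. This forces $h_\delta(x)=z$ and $R=R'=0$, a contradiction.

The second assertion follows in the same way, with the roles of $y^+$ and $y^-$ exchanged. ■

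For $x=k(\delta)-\tau$ and $z=k(\delta)+\tau$, we have $R=-\Gamma(\delta)\tau+o(\tau)$ and $R'=\Gamma(\delta)\tau+o(\tau)$. So, when $\Gamma(\delta)\neq0$, the difference $h_\delta^2(x)-x$ has the sign of $\Gamma(\delta)$ for $x$ just below $k(\delta)$. It follows that $k(\delta)$ is locally stable for $\delta\in S$, and, by (2.3), that $T\cap B=\emptyset$.

## 4 Restrictions on the Turnpike Set

**Proposition 2** *(i) In every model, $T$ is a $G_\delta$ set.*

*(ii) In a regular model, $S$ and $B$ are disjoint open sets, $T\cap B=\emptyset$, and $T\cap S$ is open.*

*(iii) In a strongly regular model, $T\cap S$ contains an interval $(\delta_0,1)$ with $\delta_0<1$.*

**Proof.** (i) Consider the triples $(\delta,p,p')\in Y\times O\times O$ in which $p$ and $p'$ are distinct solutions of (2.1). They form a relatively closed subset of an open subset of $\mathbb R^5$, and hence a countable union of compact sets. By Proposition 1, the projection of this set on the first coordinate is $Y\setminus T$, which is therefore also a countable union of compact sets.

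(ii) Since $\Gamma$ is continuous, only the last claim remains to be proved. If it fails, there are $\delta\in T\cap S$ and $\delta_n\to\delta$, with cycles $x_n<k(\delta_n)<z_n$ at $\delta_n$. Any limit point $(x,z)$ satisfies $h_\delta(x)=z$, $h_\delta(z)=x$ and $z\ge k(\delta)>0$. Since $\delta\in T$, Proposition 1 yields $(x_n,z_n)\to(k(\delta),k(\delta))$.

At this point the Jacobian of (2.1) with respect to $(x,z)$ has the eigenvalues $\Gamma(\delta)>0$ and $(1+\delta)u_{12}+u_{22}+\delta u_{11}<0$. By the implicit function theorem, $(k(\delta_n),k(\delta_n))$ is the only nearby solution for large $n$. This is a contradiction.

(iii) Write $\hat k=k(1)$. Negative definiteness gives $\Gamma(1)>0$, so $S$ contains all $\delta$ close to one. Suppose there are cycles $(x_n,z_n)$ at discount factors $\delta_n\to1$. Comparison with the path $(x_n,\hat k,\hat k,\dots)$ gives:
$$\frac{u(x_n,z_n)+\delta_nu(z_n,x_n)}{1+\delta_n}\ge(1-\delta_n)u(x_n,\hat k)+\delta_nu(\hat k,\hat k)$$
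So any limit point satisfies $u(x,z)+u(z,x)\ge2u(\hat k,\hat k)$. The concave function $u+u^*$ has zero gradient and a negative definite Hessian at $(\hat k,\hat k)$, which is therefore its only maximizer. Thus $(x_n,z_n)\to(\hat k,\hat k)$, and the implicit function theorem at $\delta=1$ gives the same contradiction as in (ii). ■

Sections 5 to 7 show that there are no other restrictions.

## 5 A Reference Model

### 5.1 Neutral Cycles at Every Discount Factor

Fix $\mu\in(0,1]$. With $b=1-z$, define $v:X^2\to[0,1]$ by:

$$\tanh\frac{\mu v}{2}=\sqrt{\tanh\frac{\mu x}{2}\,\tanh\frac{\mu b}{2}}\tag{5.1}$$

The function $v$ is continuous on $X^2$ and smooth on $\Lambda$. As $\mu\to0$, it tends to Weitzman's function $\sqrt{xb}$. For $x,z\in Y$, define:

$$\sigma(x)=\frac{\sinh\mu x}{\sinh\mu(1-x)},\qquad\lambda(x,z)=\sqrt{\sigma(x)\sigma(z)}\tag{5.2}$$

Then $\sigma$ increases from $0$ to $\infty$, $\lambda$ is symmetric, and $\lambda(x,z)<1$ exactly when $x+z<1$. We regard $\lambda(x,z)$ as the discount factor assigned to the pair $(x,z)$, and introduce the linear operator:

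$$L\phi(x,z)=\phi_2(x,z)+\lambda(x,z)\,\phi_1(z,x)\tag{5.3}$$

**Lemma 2** *(i) With $C=\cosh[\mu(x+z-1)/2]$, we have on $\Lambda$:*
$$v_1=\frac1{2C}\sqrt{\frac{\sinh\mu b}{\sinh\mu x}},\qquad -v_2=\frac1{2C}\sqrt{\frac{\sinh\mu x}{\sinh\mu b}}\tag{5.4}$$
*Consequently, $Lv=0$ on $Y^2$.*

*(ii) $v$ is concave. On $\Lambda$, its Hessian is negative definite off the line $x+z=1$. On that line $v=x$, and the kernel of the Hessian is spanned by $(1,-1)$.*

*(iii) On $\Lambda$, $v\le(x+b)/2$, strictly if $x\ne b$, and $v_{12}\le-1/[4(x+b)]$.*

**Proof.** We compute in the variables $(x,b)$. Logarithmic differentiation of (5.1) gives:
$$v_x=\frac{\sinh\mu v}{2\sinh\mu x},\qquad v_b=\frac{\sinh\mu v}{2\sinh\mu b}$$
Put $p=\tanh(\mu x/2)$ and $q=\tanh(\mu b/2)$. Then $\sinh\mu x=2p/(1-p^2)$ and $\sinh\mu v=2\sqrt{pq}/(1-pq)$, so:
$$v_xv_b=\frac{(1-p^2)(1-q^2)}{4(1-pq)^2}=\frac1{4C^2}$$
Together with the ratio $v_x/v_b$, this gives (5.4). Since $C$ is symmetric in $(x,z)$, we obtain $-v_2(x,z)/v_1(z,x)=\lambda(x,z)$, which proves (i).

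Let $c(y)=\mu\coth\mu y$. Differentiating again, we find that the Hessian in $(x,b)$ is:
$$c(v)\,\nabla v\,\nabla v^{\top}-\operatorname{diag}\big(c(x)v_x,\ c(b)v_b\big)$$
Such a matrix is negative definite if the number
$$c(v)\left[\frac{v_x}{c(x)}+\frac{v_b}{c(b)}\right]=\frac{\operatorname{sech}\mu x+\operatorname{sech}\mu b}{2\operatorname{sech}\mu v}$$
is less than one. It is negative semi-definite, with a one-dimensional kernel, if the number equals one. Now $\operatorname{sech}\mu x=2/(1+p^2)-1$ and $\operatorname{sech}\mu v=2/(1+pq)-1$, while:
$$\frac2{1+pq}-\frac1{1+p^2}-\frac1{1+q^2}=\frac{(p-q)^2(1-pq)}{(1+p^2)(1+q^2)(1+pq)}$$
This proves (ii), since $v=x$ is linear along $x=b$.

The first part of (iii) follows from (ii) and the invariance of $v$ under exchange of $x$ and $b$. The second follows from $v_{12}=-c(v)/(4C^2)$, because $c(v)\ge1/v\ge2/(x+b)$ and $C^2<2$. ■

### 5.2 A Regular Modification

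We now modify $v$ so that it becomes regular, and keeps its cycles only near the diagonal. Let $m$ be the smooth function on $(-\infty,1)$ which vanishes for $r\le0$ and satisfies $m''(r)=e^{-1/r}/(1-r)$ for $0<r<1$. It extends continuously to $r=1$, and $m'(r)\to\infty$ as $r\to1$. Also, $m'(r)<1$ for $r\le1/2$.

Fix $\varepsilon\in(0,1/30]$, and define on $X^2$:

$$r_1=v-\tfrac12,\qquad r_2=z-2x,\qquad r_3=z-\tfrac x2-\tfrac14$$
$$\bar u=v-\varepsilon\,[m(r_1)+m(r_2)+m(r_3)]\tag{5.5}$$

**Lemma 3** *$(X^2,\bar u)$ is a regular model, and $\bar u$ is strictly concave on $X^2$. Its stationary stocks are $k(\delta)=\sigma^{-1}(\delta)$, with $k(1)=1/2$.*

**Proof.** The function $v-\varepsilon m(r_1)$ is an increasing concave transform of $v$, and the other two terms are concave. On $\Lambda$:
$$\bar u_1\ge(1-\varepsilon)v_1+2\varepsilon m'(r_2),\qquad-\bar u_2\ge(1-\varepsilon)(-v_2)$$
With (5.4), these inequalities give the signs of the first derivatives and (A.4). They also give $\bar u_1(x,x)\to\infty$ as $x\to0$.

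By Lemma 2, $\bar u_{11}<0$, and the Hessian can be singular only on $x+z=1$, in the direction $(1,-1)$. On this line $r_1>0$ if $x>1/2$, and $r_3>0$ if $x<1/2$. Both $r_1$ and $r_3$ have non-zero derivative along the line. So the Hessian is negative definite except at $(1/2,1/2)$.

Next, $m''(r_1)\le2$, $m''(r_2)\le1/(x+b)$, $m''(r_3)\le4$ and $-v_1v_2\le1/4$. Using $x+b\le2$, we obtain:
$$
\begin{aligned}
\bar u_{12}&=[1-\varepsilon m'(r_1)]v_{12}+\varepsilon\left[-m''(r_1)v_1v_2+2m''(r_2)+\tfrac12m''(r_3)\right]\\
&\le\frac{7\varepsilon-(1-\varepsilon)/4}{x+b}<0
\end{aligned}
$$
Thus $\pi$ is strictly increasing. At $(x,x)$ with $x\le1/2$, no $r_i$ is positive, so $\pi(x)=\sigma(x)$ there. This gives (A.3) and the formula for $k$.

Finally, $v=0$ on the edges $x=0$ and $z=1$. The term $m(r_2)$ makes $\bar u$ strictly decreasing and strictly concave along the first edge. The term $m(r_3)$ makes it strictly increasing and strictly concave along the second. Any segment not contained in one of these edges has its relative interior in $\Lambda$. Strict concavity, (A.1) and (A.2) follow. ■

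We shall use the open sets $Q\subset N\subset M$ given by:
$$Q=(0,\tfrac12)^2,\quad N=\{(x,z)\in Y^2:x+z<1\},\quad M=\{(x,z)\in Y^2:\min(x,z)<\tfrac12\}$$
If $\phi$ is smooth on $M$ and $L\phi$ vanishes on the diagonal, there is a unique smooth function $I\phi$ on $M$ such that:

$$L\phi(x,z)=(x-z)\,I\phi(x,z)\tag{5.6}$$

Let $Z$ be the set of points of $M$ at which $r_i\le0$ and $r_i^*\le0$ for $i=1,2,3$. It is symmetric, and closed in $M$.

**Lemma 4** *(i) $Z\subset Q$, and $Z$ contains a neighborhood of the diagonal of $Q$.*

*(ii) For $0<\ell<\ell'<1/2$, the set $Z(\ell,\ell')=Z\setminus[(0,\ell)^2\cup(\ell',1/2)^2]$ is compact.*

*(iii) $I\bar u=0$ on $Z$, and $I\bar u>0$ on $M\setminus Z$.*

**Proof.** On the diagonal of $Q$, all three $r_i$ are negative. A point of $Z$ with $x\le z$ satisfies $z\le2x$ and $z\le x/2+1/4<1/2$. This proves (i). If the point lies in $Z(\ell,\ell')$, then $z\ge\ell$ and $x\le\ell'$, so $\ell/2\le x\le z\le\ell'/2+1/4$. This proves (ii).

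For (iii), let $x<z$ and $x<1/2$. Then $r_1$, $r_2^*$ and $r_3^*$ are negative at $(x,z)$. Using $Lv=0$, and evaluating $r_1^*,r_2,r_3$ at $(x,z)$, we get:
$$
\begin{aligned}
L\bar u(x,z)&=-\varepsilon\,[\lambda m'(r_1^*)v_1(z,x)+m'(r_2)+m'(r_3)]\\
L\bar u(z,x)&=\varepsilon\,[-m'(r_1^*)v_2(z,x)+2\lambda m'(r_2)+\tfrac12\lambda m'(r_3)]
\end{aligned}
$$
Both brackets vanish on $Z$, and both are positive off $Z$. ■

## 6 Prescribing the Bifurcation Diagram

### 6.1 A Linear Equation

**Lemma 5** *Let $e$ be smooth on $Q$ and zero on its diagonal. There is a smooth $\psi$ on $Q$ with $L\psi=e$, such that $\psi$ and $\nabla\psi$ vanish on the diagonal. Moreover, $\psi=0$ on $J^2$ for every open interval $J\subset(0,1/2)$ such that $e=0$ on $J^2$.*

**Proof.** We look for the partial derivatives $\alpha=\psi_1$ and $\beta=\psi_2$. The equation $L\psi=e$ says that $\beta=e-\lambda\alpha^*$. The integrability condition $\alpha_2=\beta_1$ then reads:
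$$\alpha_2+\lambda(\alpha_2)^*=e_1-\lambda_1\alpha^*$$
On $Q$, $\lambda$ is symmetric and less than one. So the map $\phi\mapsto\phi+\lambda\phi^*$ has the inverse $\phi\mapsto(\phi-\lambda\phi^*)/(1-\lambda^2)$. The condition is therefore equivalent to $\alpha_2=f+A\alpha+A'\alpha^*$, where:
$$f=\frac{e_1-\lambda(e_1)^*}{1-\lambda^2},\qquad A=\frac{\lambda(\lambda_1)^*}{1-\lambda^2},\qquad A'=\frac{-\lambda_1}{1-\lambda^2}$$
Requiring $\alpha(x,x)=0$, we arrive at the Volterra equation:

$$\alpha(x,z)=\int_x^z[f+A\alpha+A'\alpha^*](x,y)\,dy\tag{6.1}$$

Fix a compact interval $K\subset(0,1/2)$ and an integer $r\ge0$. For $W\ge1$ and $0<\theta\le1$, give $C^r(K^2)$ the complete norm:
$$\|\phi\|=\max_{0\le j\le r}\ \theta^j\sup_{K^2}\,\exp(-W|z-x|)\,|D^j\phi(x,z)|$$
where $|D^j\phi|$ is the largest absolute value of a partial derivative of order $j$. Since the weight is symmetric, Leibniz's rule bounds the map $\alpha\mapsto A\alpha+A'\alpha^*$ independently of $W$ and $\theta$.

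Now consider a derivative of order $j$ of $\int_x^z\phi(x,y)\,dy$. If it involves $z$, it is a derivative of $\phi$ of order $j-1$ at $(x,z)$. Otherwise, it is the integral of $\partial_x^j\phi$, plus (for $j\ge1$) a fixed combination of derivatives of order $j-1$ at $(x,x)$. The integration operator thus has norm at most a constant times $\theta+1/W$.

For small $\theta$ and large $W$, the right-hand side of (6.1) is therefore a contraction on $C^r(K^2)$. Uniqueness for $r=0$ shows that the solutions for different $r$ and $K$ agree. They define a smooth $\alpha$ on $Q$.

Both $\alpha$ and $\beta$ vanish on the diagonal. Since $Q$ is convex, they are the partial derivatives of a function $\psi$, which we can take to be zero on the diagonal. If $e=0$ on $J^2$, uniqueness gives $\alpha=\beta=0$ there, and so $\psi=0$ there. ■

### 6.2 Superposition

The solutions given by Lemma 5 need not be small near the golden rule, where the Hessian of $\bar u$ is singular. But only the *sign* of $Iu$ matters to us. This allows us to cut the solutions off and add them with rapidly decreasing weights.

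**Proposition 3** *Let $\eta$ be continuous and symmetric on $N$, and positive on $N\setminus Z$. There is a regular model $(X^2,u)$, with $u$ strictly concave, such that $u$ and $\bar u$ have the same values and gradients on the diagonal of $Y^2$, and:*
$$\operatorname{sign}Iu=\operatorname{sign}\eta\quad\text{on }N\tag{6.2}$$
*If, for some $\delta_0<1$, $\eta>0$ wherever $\lambda>\delta_0$, the model can be taken strongly regular. In either case, $u-\bar u$ can be made arbitrarily small in any given $C^r$ norm.*

**Proof.** Choose symmetric smooth functions $\eta_n$, $n\ge1$, with compact supports in $Q$, as follows. Each $\eta_n$ is either non-negative and supported in $\{\eta>0\}$, or non-positive and supported in $\{\eta<0\}$. At every point of $Q$ where $\eta\ne0$, some $\eta_n$ is non-zero. Such a family is obtained by covering the two open sets with countably many discs, and symmetrizing bump functions.

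Given $n$, choose $0<\ell<\ell'<1/2$ so that $\eta_n$ is supported in $[\ell,\ell']^2$. Let $\psi_n^0$ be the solution given by Lemma 5 for $e=(x-z)\eta_n$. Both $\psi_n^0$ and $\eta_n$ vanish on $(0,\ell)^2\cup(\ell',1/2)^2$. By Lemma 4(ii), there is a smooth symmetric $\zeta_n$, with compact support in $Q$, which equals one near $Z(\ell,\ell')$. Put $\psi_n=\zeta_n\psi_n^0$, extended by zero outside $Q$.

Then $\psi_n$ and its gradient vanish on the diagonal, and $L\psi_n=(x-z)\eta_n$ near every point of $Z$. Hence:

$$I\psi_n=\eta_n+\chi_n\tag{6.3}$$

where $\chi_n$ is smooth and has compact support in $Q\setminus Z$.

By Lemmas 3 and 4(iii), and compactness of the supports, we can choose $c_n>0$ so small that:

(a) $c_n\|\psi_n\|_{C^n}\le2^{-n}$ and $c_n\sup|\eta_n|\le2^{-n}$;

(b) on $Q$, $c_n|(\psi_n)_i|\le2^{-n-1}|\bar u_i|$ for $i=1,2$, and $c_n|(\psi_n)_{12}|\le2^{-n-1}|\bar u_{12}|$;

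(c) on $Q$, $c_n\nabla^2\psi_n\le-2^{-n-1}\nabla^2\bar u$ as quadratic forms;

(d) on $M$, $c_n|\chi_n|\le2^{-n-1}I\bar u$.

Define $u=\bar u+\sum_nc_n\psi_n$. By (a), the sum is smooth on the whole plane. It vanishes outside $Q$, and vanishes with its gradient on the diagonal. In particular, the edges of $X^2$ and the end-point conditions are unaffected. By (b) and (c), the conclusions of Lemma 3 hold for $u$. By (6.3):
$$Iu=I\bar u+\sum_nc_n\chi_n+\sum_nc_n\eta_n$$
On $Z$, the first two terms vanish and the third has the sign of $\eta$. On $M\setminus Z$, every $\eta_n$ is non-negative, so (d) gives $Iu\ge I\bar u/2>0$. This proves (6.2).

Suppose now that $\eta>0$ wherever $\lambda>\delta_0$. Take a closed disc $D\subset Y^2$, centered at $g=(1/2,1/2)$, on which $\lambda>\delta_0$. Then $Iu>0$ on $D\cap M$. Let $\omega=-\zeta\cdot(x-z)^2$, where $\zeta$ is smooth, is supported in $D$, and equals one near $g$. Both $\omega$ and its gradient vanish on the diagonal. We claim that $u+c\omega$ has the required properties for small $c>0$.

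The Hessian of $u+\omega$ is negative definite at $g$, because the kernel of the Hessian of $u$ there is spanned by $(1,-1)$. Choose an open disc $D'\subset D$, centered at $g$, on which it stays negative definite and $\zeta=1$. For $0<c\le1$, the function $u+c\omega=(1-c)u+c(u+\omega)$ has a negative definite Hessian on $D'$. For small $c$, the same holds on the compact set $D\setminus D'$, and the signs of $u_1,u_2,u_{12}$ are preserved on $D$.

Further, $I\omega=2(1+\lambda)>0$ on $D'\cap M$, while $(D\setminus D')\cap\{x+z\le1\}$ is a compact subset of $D\cap M$. So $I(u+c\omega)>0$ on $D\cap N$ for small $c$, and (6.2) is preserved.

The last assertion holds because $c$ and the $c_n$ may be reduced at will. ■

### 6.3 The Realization Theorem

Let $k=\sigma^{-1}$, and let $j_\delta(x)=\sigma^{-1}(\delta^2/\sigma(x))$ be the solution $z$ of $\lambda(x,z)=\delta$. The pairs $(\delta,x)\in Y^2$ for which $(x,j_\delta(x))$ is interior to $Z$ form an open set containing the graph of $k$. Define $\kappa(\delta)$ by letting $k(\delta)-\kappa(\delta)$ be half the distance from $(\delta,k(\delta))$ to the complement of this set in $\mathbb R^2$. Then $\kappa$ is continuous, $0<\kappa<k$, and:

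$$(x,j_\delta(x))\in Z\quad\text{for }\kappa(\delta)\le x\le k(\delta)\tag{6.4}$$

Both $k$ and $\kappa$ depend only on $\mu$. Put $\Sigma=\{(\delta,x):\delta\in Y,\ 0<x\le k(\delta)\}$.

**Theorem 1** *Let $E$ be a continuous function on $\Sigma$ which is positive wherever $x\le\kappa(\delta)$. There is a regular model, with a strictly concave utility function and stationary optimal stocks $k(\delta)$, such that for every $\delta\in Y$:*
$$\operatorname{sign}[h_\delta^2(x)-x]=\operatorname{sign}E(\delta,x)\quad\text{for }0<x<k(\delta)$$
$$\operatorname{sign}\Gamma(\delta)=\operatorname{sign}E(\delta,k(\delta))$$
*If $E(\delta,\cdot)$ is everywhere positive for all $\delta$ close to one, the model can be taken strongly regular.*

**Proof.** Define $\eta(x,z)=E(\lambda(x,z),\min(x,z))$ on $N$. This is legitimate because $\sigma(\min(x,z))\le\lambda(x,z)<1$. By (6.4), $\eta$ is positive off $Z$. Let $u$ be given by Proposition 3.

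For $x<k(\delta)$, put $z=j_\delta(x)>x$. The residuals in Lemma 1 are:
$$R=(x-z)\,Iu(x,z),\qquad R'=(z-x)\,Iu(z,x)$$
So $-R$ and $R'$ both have the sign of $E(\delta,x)$. The first identity follows from Lemma 1 if this sign is non-zero, and from Proposition 1(i) otherwise.

Applying $\partial_x-\partial_z$ to (5.6) on the diagonal, and using the symmetry of $\lambda$, gives $\Gamma(\delta)=2\,Iu(k(\delta),k(\delta))$. This yields the second identity. ■

**Remark 1** Positivity of $E$ near $x=0$ cannot be dispensed with. In any regular model, $h_\delta(0)\ge k(\delta)>0$, so Proposition 1(i) gives $h_\delta^2(0)>0$. Hence $h_\delta^2(x)>x$ for small $x$, locally uniformly in $\delta$.

## 7 A Characterization of Turnpike Sets

**Proposition 4** *Let $S,B\subset Y$ be disjoint open sets. Let $T\subset Y$ be a $G_\delta$ set such that $T\cap B=\emptyset$ and $T\cap S$ is open. Then $(T,S,B)$ is the triple of some regular model with a strictly concave utility function. If $T\cap S$ contains all $\delta$ close to one, the model can be taken strongly regular.*

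**Proof.** Use the coordinate $r=[k(\delta)-x]/[k(\delta)-\kappa(\delta)]$, so that $r=0$ at the stationary stock and $r=1$ at $\kappa(\delta)$. For an open set $U\subset Y$, let $d_U(\delta)$ be the distance from $\delta$ to $\mathbb R\setminus U$. It lies in $[0,1/2]$, and is positive exactly on $U$.

Put $Y_0=Y\setminus(S\cup B)$. Since $Y_0$ is closed in $Y$ and $T$ is a $G_\delta$ set, we can write $Y_0\setminus T=\bigcup_{n\ge1}F_n$ with each $F_n$ compact. Define:
$$K=\big(Y_0\times\{0\}\big)\ \cup\ \bigcup_{n\ge1}\big(F_n\times\{2^{-n}\}\big)\ \cup\ \{(\delta,d_S(\delta)):\delta\in S\setminus T\}$$
This set is closed in $Y\times[0,\infty)$. Indeed, limits of points of the second part with $n\to\infty$ belong to the first part. A limit of points of the third part belongs to the third part if $\delta\in S$, since $S\setminus T$ is closed in $S$. Otherwise $\delta$ is a boundary point of $S$, and the limit belongs to the first part.

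Now define, with the distance to the empty set taken to be infinite:

$$E=\min\{1,\operatorname{dist}((\delta,r),K)\}\cdot[r+d_S(\delta)-d_B(\delta)]\tag{7.1}$$

The function $E$ is continuous, and positive for $r\ge1$. At $r=0$, it is positive on $S$, negative on $B$, and zero on $Y_0$. It has a zero with $r>0$ exactly when $\delta$ belongs to:
$$(Y_0\setminus T)\cup(S\setminus T)\cup B=Y\setminus T$$
For $\delta\in T\cap S$, it is positive for all $r\ge0$. The result follows from Theorem 1 and (2.2). ■

Combining Propositions 2 and 4, we obtain the characterization. For sufficiency in part (i), take $S=B=\emptyset$. For sufficiency in part (ii), take $S=(\delta_0,1)$ and $B=\emptyset$.

**Theorem 2** *(i) A set $T\subset Y$ is the turnpike set of a model satisfying (A.1)-(A.4) if and only if it is a $G_\delta$ set. The model can then be taken regular, with a strictly concave utility function.*

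*(ii) A set $T\subset Y$ is the turnpike set of a strongly regular model if and only if it is a $G_\delta$ set containing an interval $(\delta_0,1)$ with $\delta_0<1$.*

*(iii) A triple $(T,S,B)$ of subsets of $Y$ arises from a regular model if and only if $S$ and $B$ are disjoint and open, $T$ is a $G_\delta$ set disjoint from $B$, and $T\cap S$ is open. It arises from a strongly regular model if and only if, in addition, $T\cap S$ contains all $\delta$ close to one.*

**Corollary 1** *There is a regular model, with a strictly concave utility function, which has the turnpike property at every irrational discount factor and an optimal period-two cycle at every rational one. No model has the turnpike property exactly at the rational discount factors.*

**Proof.** The irrationals in $Y$ form a $G_\delta$ set. By Baire's theorem, the rationals do not. ■

The model in Corollary 1 is necessarily degenerate, since Theorem 2(iii) forces $\Gamma\equiv0$. But excluding this degeneracy does not restore a single threshold.

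**Corollary 2** *Among regular models whose stationary optimal stock is a saddle point for every $\delta\in Y$, the turnpike sets are exactly the open subsets of $Y$. One such model has, at every $\delta\in Y$, both a locally stable stationary optimal stock and a locally stable period-two cycle.*

**Proof.** The first claim is Theorem 2(iii) with $S=Y$. For the second, apply Theorem 1 with $E=(r-1/3)(r-2/3)$. Then $\Gamma>0$. As $x$ increases through the point where $r=2/3$, the difference $h_\delta^2(x)-x$ changes from positive to negative. Since $h_\delta^2$ is non-decreasing, this fixed point of $h_\delta^2$ attracts a neighborhood. ■

**Remark 2** The coexistence in Corollary 2 was exhibited by Mitra (2002, Section 9.2) at one small discount factor. Here it occurs at all discount factors in the same model, although the Benhabib-Nishimura condition holds at none of them.

**Remark 3** The parameters $\mu$ and $\varepsilon$, and the difference $u-\bar u$, can all be taken small. So every model in Theorem 2 can be chosen arbitrarily close to Weitzman's $\sqrt{x(1-z)}$, uniformly on $X^2$ and in $C^r$ on any given compact subset of $\Lambda$. We make no claim that the same sets can be realized within the neoclassical two-sector model.

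## 8 Algebraic Utility Functions

We say that a regular model has *degree at most $d$* if $u(x,z)=p(\sqrt x,\sqrt{1-z})$ for a real polynomial $p$ of degree at most $d$. A *window* is a connected component of $Y\setminus T$. Let $\nu(d)$ be the supremum of the number of windows over regular models of degree at most $d$.

For a regular model, define on $Y^2$:
$$P=-u_1u_2,\qquad\Delta(x,z)=\frac{-u_2(x,z)}{u_1(z,x)}$$
Then $\Delta/\Delta^*=P/P^*$, and (2.1) says that $\Delta=\Delta^*=\delta$. We can therefore eliminate the discount factor:

$$Y\setminus T=Y\cap\Delta(\mathcal C),\qquad\mathcal C=\{(x,z):0<x<z<1,\ P=P^*\}\tag{8.1}$$

### 8.1 An Upper Bound

We use the following special case of the bound of Basu, Pollack and Roy (2005). A subset of $\mathbb R^2$ defined by prescribing the signs of four polynomials of degree at most $D\ge1$ has at most $C_0D^2$ connected components, where $C_0$ is an absolute constant.

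**Proposition 5** *$\nu(d)\le64\,C_0d^2$.*

**Proof.** The equation $P=P^*$ reads:
$$(p_1p_2)(\sqrt x,\sqrt{1-z})\,\sqrt{z(1-x)}=(p_1p_2)(\sqrt z,\sqrt{1-x})\,\sqrt{x(1-z)}$$
Substitute $\sqrt x=2s/(1+s^2)$ and $\sqrt{1-x}=(1-s^2)/(1+s^2)$, and similarly for $z$ with a parameter $t$. Multiplying by $[(1+s^2)(1+t^2)]^{2d-1}$ gives a polynomial equation of degree at most $8d$. The set $\mathcal C$ is homeomorphic to its solution set in $0<s<t<1$, and so has at most $C_0(8d)^2$ components. The continuous function $\Delta$ maps each component onto an interval, possibly a point. The claim follows from (8.1). ■

### 8.2 A Matching Lower Bound

**Proposition 6** *For every $n\ge1$, there is a strongly regular model of degree at most $12n+4$, with $S=Y$, which has at least $n^2$ windows with non-empty interior.*

**Proof.** We use the variables $b=1-z$, $t=b-x$ and $s=1-x-b=z-x$. Exchanging $x$ and $z$ fixes $t$ and reverses the sign of $s$.

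*Step 1: a polynomial with $n^2$ small negative regions.* Choose $t_1,\dots,t_n$ and $s_1,\dots,s_n$ in $(0,1/2)$ so that the function
$$\lambda_0=\sqrt{\frac{xz}{(1-x)(1-z)}}=\sqrt{\frac{(1-t)^2-s^2}{(1+t)^2-s^2}}$$
takes $n^2$ distinct values at the points $(t_i,s_j)$. A generic choice will do, since $\lambda_0$ is analytic and strictly decreasing in each variable there. The values lie in $Y$. Take disjoint closed intervals $J_{ij}\subset Y$, and closed discs $D_{ij}\subset\{0<x<z<1\}$ centered at these points, such that $\lambda_0(D_{ij})$ lies in the interior of $J_{ij}$.

Using the familiar device of perturbing a sum of squares that vanishes on a grid, put:
$$H=\prod_{i=1}^n(t^3-t_i^3)^2+t^2\prod_{j=1}^n(s^2-s_j^2)^2-\theta$$
Choose $\theta>0$ so small that $c_0=\prod_it_i^6-\theta>0$, and that $H$ has a positive lower bound on $\{0\le x\le z\le1\}$ outside the discs. The polynomial $H$ is symmetric, has degree at most $6n$, and equals $-\theta$ at the centers. Also, $H-c_0$ is divisible by $t^2$.

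*Step 2: the utility function.* Let $D_\pm=x\,\partial_x\pm b\,\partial_b$, so that $D_+t=t$ and $D_+s=-(x+b)$. Then $D_+(sH)+c_0(x+b)$ is divisible by $t^2$. So we can fix $\tau>0$ small enough that the polynomial $w=-t^2+\tau sH$ satisfies:

$$D_+w\le-\tau c_0(x+b)\quad\text{on }X^2\tag{8.2}$$

Let $q$ be the polynomial in $(x,b)$ with $q+D_+q=w$. It is obtained by dividing each monomial of degree $j$ in $w$ by $j+1$. With $\rho=\sqrt{xb}$ and a small $\gamma>0$, define:

$$U=\rho\,(1+\gamma q),\qquad u=U+\gamma^2\sqrt x\tag{8.3}$$

This is a polynomial of degree at most $12n+4$ in $\sqrt x$ and $\sqrt b$. Below, the constants in $O(\cdot)$ do not depend on $\gamma$ or on the point.

*Step 3: strong regularity.* Put $q^{(1)}=q+2xq_x$ and $q^{(2)}=q+2bq_b$. For $x,b>0$:
$$U_x=\frac\rho{2x}(1+\gamma q^{(1)}),\qquad U_b=\frac\rho{2b}(1+\gamma q^{(2)}),\qquad U_{xb}=\frac{1+O(\gamma)}{4\rho}$$
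All three are positive for small $\gamma$, so $u_1>0$, $u_2<0$ and $u_{12}<0$.

Since $D_+\rho=\rho$ and $D_-\rho=0$, the entries of the Hessian form of $U$ in the basis $(x,b),(x,-b)$ are:
$$
\begin{aligned}
(D_+^2-D_+)U&=\gamma\rho\,D_+w\\
D_-(D_+-1)U&=\gamma\rho\,D_-D_+q=\rho\,O(\gamma(x+b))\\
(D_-^2-D_+)U&=\rho\,[-1+O(\gamma)]
\end{aligned}
$$
The middle line is the off-diagonal entry, and its bound holds because $D_-D_+q$ has no constant term. By (8.2), for small $\gamma$ the diagonal entries are negative, and the determinant is at least:
$$\rho^2\left[\tfrac12\gamma\tau c_0(x+b)-O(\gamma^2(x+b)^2)\right]>0$$
So the Hessian of $u$ is negative definite throughout $\Lambda$.

On the edge $x=0$, $u$ takes its minimum value, zero. On the edge $z=1$, it equals $\gamma^2\sqrt x$. Thus (A.1) and (A.2) hold. The formulas for $U_x$ and $U_b$ give (A.3) and (A.4), with the term $\gamma^2\sqrt x$ supplying the last requirement of (A.4).

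*Step 4: locating the cycles.* Put $\Phi=(1+\gamma q^{(2)})/\sqrt{1-z}$. Since $q^{(1)}+q^{(2)}=2w$, we have:
$$4P=1+2\gamma w+\gamma^2q^{(1)}q^{(2)}+\gamma^2\Phi$$
Therefore, for a polynomial $G$ which does not depend on $\gamma$:

$$4(P-P^*)=s\,[4\gamma\tau H+\gamma^2G]+\gamma^2(\Phi-\Phi^*)\tag{8.4}$$

For $0<x<z<1$ and small $\gamma$:
$$\log\frac{\Phi}{\Phi^*}\ge\frac12\log\frac{1-x}{1-z}-O(\gamma s)\ge\left[\frac12-O(\gamma)\right]s>0$$
Thus, for each small $\gamma$, there is $c>0$ such that $P-P^*\ge cs$ at all points of $\{0<x<z<1\}$ outside the discs. At the centers of the discs, (8.4) gives $P-P^*<0$.

As $\gamma\to0$, $\Delta$ tends to $\lambda_0$ uniformly on the discs, so we may assume that $\Delta(D_{ij})\subset J_{ij}$. By (8.1), $Y\setminus T$ is contained in the union of the $J_{ij}$.

Now take $(x,z)$ near the center of $D_{ij}$, and put $\delta=\Delta(x,z)$. In the notation of Lemma 1, $R=0$ and $R'=u_1(x,z)[\Delta-\Delta^*]<0$. Hence $h_\delta^2(x)<x$. Since $\Delta(x,\cdot)$ is strictly increasing, $\delta>\Delta(x,x)=\pi(x)$, so $x<k(\delta)$. By (2.3), $\delta\notin T$. As $z$ varies, these values of $\delta$ fill an interval. So each $J_{ij}$ contains a window with non-empty interior.

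Finally, direct differentiation gives $P_2-P_1=u_1\Gamma(\delta)$ at $(k(\delta),k(\delta))$. The inequality $P-P^*\ge cs$, which holds just above the diagonal, then shows that $\Gamma(\delta)>0$ for every $\delta\in Y$. ■

Propositions 5 and 6 together give our last result.

**Theorem 3** *There is an absolute constant $C$ such that, for all $d\ge16$, the maximal number of windows among regular models of degree at most $d$ satisfies:*
$$\left\lfloor\frac{d-4}{12}\right\rfloor^2\le\nu(d)\le Cd^2$$
*The lower bound holds already for strongly regular models whose stationary optimal stock is a saddle point at every discount factor, counting only windows with non-empty interior.*

## References

[1] Basu, S., R. Pollack and M.-F. Roy, "On the Betti numbers of sign conditions", *Proceedings of the American Mathematical Society*, **133**, (2005), 965-974.

[2] Benhabib, J. and K. Nishimura, "Competitive equilibrium cycles", *Journal of Economic Theory*, **35**, (1985), 284-306.

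[3] Boldrin, M. and L. Montrucchio, "On the indeterminacy of capital accumulation paths", *Journal of Economic Theory*, **40**, (1986), 26-39.

[4] Coppel, W.A., "The solution of equations by iteration", *Proceedings of the Cambridge Philosophical Society*, **51**, (1955), 41-43.

[5] Khan, M.A. and T. Mitra, "Impatience and dynamic optimal behavior: a bifurcation analysis of the Robinson-Solow-Srinivasan model", *Nonlinear Analysis*, **75**, (2012), 1400-1418.

[6] Mas-Colell, A., "On the equilibrium price set of an exchange economy", *Journal of Mathematical Economics*, **4**, (1977), 117-126.

[7] Mitra, T., "A characterization of the turnpike property of optimal paths in the aggregative model of intertemporal allocation", CAE Working Paper 02-17, Cornell University, 2002. Published version: *International Journal of Economic Theory*, **1**, (2005), 247-275.

[8] Mitra, T. and K. Nishimura, "Discounting and long-run behavior: global bifurcation analysis of a family of dynamical systems", *Journal of Economic Theory*, **96**, (2001), 256-293.

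[9] Mitra, T. and G. Sorger, "Rationalizing policy functions by dynamic optimization", *Econometrica*, **67**, (1999), 375-392.

[10] Samuelson, P.A., "Optimality of profit-including prices under ideal planning", *Proceedings of the National Academy of Sciences*, **70**, (1973), 2109-2111.

[11] Scheinkman, J.A., "On optimal steady states of n-sector growth models when utility is discounted", *Journal of Economic Theory*, **12**, (1976), 11-30.

[12] Sorger, G., "Cycles and chaos in the one-sector growth model with elastic labor supply", *Economic Theory*, **65**, (2018), 55-77.

[13] Topkis, D.M., "Minimizing a submodular function on a lattice", *Operations Research*, **26**, (1978), 305-321.

[14] Venditti, A., "Competitive equilibrium cycles for small discounting in discrete-time two-sector optimal growth models", *Studies in Nonlinear Dynamics and Econometrics*, **23**, (2019), doi:10.1515/snde-2019-0021.
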